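# Optimal Delays for Batched Tasks: A Short Proof and a Correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** A user who completes several tasks at once under different pseudonyms can be identified from the timestamps. Goldberg, Fanti and Shah defend against this with random delays. Their main theorem states that zero-inflated uniform delay is optimal among private mechanisms that delay events independently. Their argument applies to mechanisms that divide the privacy budget evenly between two batched events. We give a short proof for this class, at all parameter values, using no discretization or rearrangement. We then show that without the even division the theorem is false for some parameters. Our method determines exactly when the unrestricted statement is true, and proves it in every such case.

## 1 Introduction

Consider a reviewer who comments on two papers in one sitting. If both comments appear immediately, a reader who knows who wrote the first can guess who wrote the second. The paper [1] formalizes this risk with a one-sided form of differential privacy and proposes to post each comment after a random delay. Its main result [1, Theorem 4.6] makes two claims for its Zero-Inflated Uniform Mechanism. The mechanism should be Pareto optimal for the expected delays of batched and unbatched comments, and it should minimize a prescribed weighted sum of the two.

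The proof in [1] approximates both delay distributions by step densities, sorts the steps, tracks the effect on both expectations, and passes to a limit. We instead attach one number $m$ to each mechanism. Roughly, $m$ is the extra probability of delaying an unbatched comment that is needed to hide a shift in its arrival time. Both expected delays can be bounded directly in terms of $m$.

**Our contributions.**

- We prove both claims, for all parameters, among mechanisms that divide the privacy budget evenly (Theorem 4.3). This is the class covered by the argument of [1]. The proof consists of one lemma, a telescoping sum, and the minimization of a function $a/m+bm$.
- We show that the theorem as printed, which allows all independent delays, **is false for some parameters**. Section 3 gives a private mechanism that improves both expected delays.
- Using the same lemma, we prove each unrestricted claim at every parameter value where it holds, and refute it at every other (Theorem 4.4). The weighted claim holds for all weights exactly when $\epsilon\le 2\ln 2$. The Pareto claim holds for all weights exactly when $\epsilon\le 2\ln(2+\sqrt2)$.

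Our proofs assume no result from [1] or from the work discussed next.

## 2 Related Work

The closest work is [1], to which the model, the mechanism and its tuning are due. Its privacy definition adapts that of [2], and its proof follows the discretization method that Geng and Viswanath [3] used for staircase noise. We know of no other proof of the theorem, and of no earlier correction. Two of our steps have forerunners there. Proposition 4.2 recasts the privacy criterion of [1, Lemma A.1], and the count of total mass in our main lemma parallels the density bound of [1, Lemma A.10].

Uniform noise is also optimal in other privacy problems. The paper [4] obtains a uniform law with an atom at zero under $(0,\delta)$-differential privacy. The paper [5] treats maximal leakage by taking the supremum of a density over a sliding window and then applying the bathtub principle. We use a running supremum in a similar spirit, together with the same classical comparison to a uniform law. In our setting the *mean* of the covering distribution must be controlled as well as its mass, and monotonicity of the running supremum provides this.

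Finally, Awan and Vadhan [6] and Awan and Ramasethu [7] construct and bound noise distributions by iterating a privacy constraint over unit shifts. Our recurrence for the distribution function is an instance of that idea.

## 3 Problem Formulation

We work in the model of [1] and keep its peer-review vocabulary.

**Comments and Batching.** Every comment has a reviewer, a paper and an arrival time. Simultaneous comments of one reviewer are on distinct papers and are called *batched*. All other comments are *unbatched*.

**Mechanisms.** An independent-noise mechanism is specified by a pair $(B,U)$ of random variables with values in $[0,\infty)$. It delays batched comments by copies of $B$ and unbatched comments by copies of $U$, with all copies independent.

**Privacy.** Fix $\epsilon,g>0$. An input $A'$ is *$g$-neighboring* to $A$ if it arises from $A$ by moving an unbatched comment $c'$ earlier by some $t\in(0,g]$, so that it becomes batched with a comment $c$. (The privacy proof in [1] also takes $c'$ to be unbatched in $A$. If $c'$ could leave an arbitrary batch, no pair $(B,U)$ would be private.)

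**Definition 3.1 (One-Sided Differential Privacy [1]).** A mechanism is *$(\epsilon,g)$-OSDP* if, whenever $A'$ is $g$-neighboring to $A$, each event determined by the output up to a finite time is at most $e^\epsilon$ times as likely under $A'$ as under $A$.

From now on we measure time in units of $g$, so that $g=1$, and we write
$$q=e^{-\epsilon/2}.$$

**Utility.** For a weight $w\in[0,1]$, the *cost* of a pair is $w\,\mathbb E[B]+(1-w)\,\mathbb E[U]$. One pair is *no slower* than another if neither of its expected delays is larger. A pair is *Pareto optimal* in a class if no member of the class lowers one expected delay without raising the other.

**Goal.** Define
$$m_w=\min\Big\{\sqrt{q^2+\tfrac{qw}{1-w}},\ 1-q\Big\},\qquad \eta=q+m_w,$$
where $m_1=1-q$. The *Zero-Inflated Uniform Mechanism* [1, Algorithm 2] draws $B$ from $\mathrm{Uniform}(1,\eta/m_w)$. It draws $U$ from $\mathrm{Uniform}(0,\eta/m_w)$ with probability $\eta$, and otherwise sets $U=0$. We ask whether this pair is Pareto optimal and whether it has least cost.

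**Example: A faster private mechanism.** Take $e^\epsilon=100$ and $w=1$. The Zero-Inflated Uniform Mechanism then has
$$(\mathbb E[B],\mathbb E[U])=(19/18,\ 5/9)\approx(1.056,\ 0.556).$$
Now let $B\sim\mathrm{Uniform}(1,1.1)$, which has density $10$. Let $U$ have an atom of mass $0.3$ at zero, density $1/2$ on $(0,1)$, and density $2$ on $(1,1.1)$. The comment $c$, which does not move, contributes a likelihood ratio of at most $10/2=5$. The moved comment $c'$ contributes at most $10/(1/2)=20$. The product is $100$, so this pair is private. Its expected delays are $(1.05,\ 0.46)$, and both are smaller.

## 4 Theoretical Results

Section 4.1 describes privacy as a division of the budget between two comments. Section 4.2 introduces the delay distributions against which we compare all others. Section 4.3 gives the optimality theorem for the even division, and Section 4.4 treats arbitrary divisions.

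### 4.1 Dividing the Privacy Budget

**Definition 4.1 (Admissible Pairs).** Let $\alpha\in[q,1]$ and put $\beta=q^2/\alpha$, so that $\beta\le\alpha$. A pair $(B,U)$ is *$\alpha$-admissible* if, for all Borel sets $S$ and all $t\in[0,1]$,
$$\alpha\Pr[B\in S]\le\Pr[U\in S]\qquad\text{and}\qquad\beta\Pr[B-t\in S]\le\Pr[U\in S].\tag{1}$$

The even division is $\alpha=\beta=q$. The $q$-admissible pairs are precisely those called $(\epsilon/2,g)$-one-sided indistinguishable in [1].

**Proposition 4.2 (Characterization of Privacy).** *A pair is $(\epsilon,1)$-OSDP if and only if it is $\alpha$-admissible for some $\alpha\in[q,1]$.*

The proof is in Appendix A.1.

### 4.2 A Family of Delay Distributions

Consider the triangle
$$T=\{(\alpha,m):\ \alpha\ge q,\ m>0,\ \alpha+m\le1\}.$$
For $(\alpha,m)\in T$ and $\beta=q^2/\alpha$, let $Z(\alpha,m)$ denote the pair
$$B\sim\mathrm{Uniform}(1,1+\beta/m),\qquad
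U\sim\begin{cases}B&\text{with probability }\alpha,\\ \mathrm{Uniform}(0,1)&\text{with probability }m,\\ 0&\text{otherwise.}\end{cases}$$

This pair is $\alpha$-admissible, and hence private. The first inequality in (1) holds by construction. For the second, $U$ has density at least $m$ throughout $(0,1+\beta/m)$, while $B-t$ has density $m/\beta$ on a subinterval. The expected delays are
$$\mathbb E[B]=1+\frac{q^2}{2\alpha m},\qquad
\mathbb E[U]=\alpha\,\mathbb E[B]+\frac m2=\alpha+\frac m2+\frac{q^2}{2m}.\tag{2}$$
The Zero-Inflated Uniform Mechanism is $Z(q,m_w)$.

### 4.3 Pareto Optimality under the Even Division

**Theorem 4.3 (Optimality of Zero-Inflated Uniform Delay).** *For every $\epsilon>0$ and $w\in[0,1]$, the Zero-Inflated Uniform Mechanism has least cost and is Pareto optimal among all $q$-admissible pairs.*

We outline the argument here and give it in full in Appendix A.2.

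*Proof sketch.*

- The law of $U$ contains $q$ times the law of $B$. It also contains some further mass $m$, which covers the shifts of $B$.
- On $(0,1]$ the density needed for this is a running supremum, so it is non-decreasing. The further mass therefore has mean at least $1/2$, which gives $\mathbb E[U]\ge q\,\mathbb E[B]+m/2$.
- The same mass limits the growth of the distribution function of $B$, which gives $\mathbb E[B]\ge1+q/(2m)$.
- The pair $Z(q,m)$ attains both bounds, so it only remains to choose $m$.

### 4.4 Arbitrary Independent Delays

The reduction to the even division in [1, Appendix A.4.1] requires the density of $U$ to be non-increasing. That property is derived there for optimal *indistinguishable* pairs, and it does not carry over to optimal *private* pairs. In the example of Section 3, the density rises from $1/2$ to $2$. The next theorem gives the correct statement.

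**Theorem 4.4 (Exact Range of Optimality).** *In the class of all $(\epsilon,1)$-OSDP pairs, the following hold.*

1. *For every pair, some $Z(\alpha,m)$ with $(\alpha,m)\in T$ is no slower.*
2. *The Zero-Inflated Uniform Mechanism has least cost if and only if*
$$w\,(m_w-q)\le(1-w)(m_w^2+q^2).\tag{3}$$
3. *It is Pareto optimal if and only if $m_w\le(1+\sqrt2)\,q$.*

The proof is in Appendix A.3. Recall that $m_w\le1-q$, with equality at $w=1$. Hence (3) holds for all weights exactly when $q\ge1/2$, and the condition in part 3 holds for all weights exactly when $q\ge1/(2+\sqrt2)$. These are the thresholds stated in the introduction.

## 5 Discussion

Zero-inflated uniform delay is optimal whenever the budget is small or is divided evenly. We close with two remarks on other settings.

**Large budgets.** For $\epsilon>2\ln2$ and $w=1$, part 1 of Theorem 4.4 and (2) show that $Z(1/2,1/2)$ is optimal. Its expected batched delay is $1+2e^{-\epsilon}$, compared with $1+\frac{1}{2(e^{\epsilon/2}-1)}$ under the even division.

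**Correlated delays.** Our lower bounds rely on independence through Proposition 4.2. They do not answer the question, raised in [1], of how much a coordinator could gain by correlating delays.

# Appendices

## A Proofs

Throughout, $\mu$ and $\nu$ denote the laws of $B$ and $U$. An inequality between measures is meant on every Borel set.

### A.1 Proof of Proposition 4.2 (Characterization of Privacy)

Suppose that (1) holds, and compare neighboring inputs with time measured from the arrival of $c$. If $c$ is unbatched in $A$, the posting times of $c$ and $c'$ have law $\nu\otimes\mathrm{law}(U+t)$ under $A$ and law $\mu\otimes\mu$ under $A'$. The likelihood ratio is at most $1/(\alpha\beta)=e^\epsilon$. If $c$ is already batched in $A$, only the law for $c'$ changes, and the ratio is at most $1/\beta\le e^\epsilon$. The remaining posting times are independent of these and have unchanged laws. The pair is therefore private.

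Conversely, apply privacy to inputs containing only $c$ and $c'$. For $t\in(0,1]$ we obtain
$$q^2\mu(S)\,\mu(S')\le\nu(S)\Pr[U+t\in S'],$$
first for bounded Borel sets and then for all Borel sets by monotone convergence. Let $\alpha=\inf\{\nu(S)/\mu(S):\mu(S)>0\}\le1$. Then $\alpha\mu\le\nu$ and $q^2\mu\le\alpha\,\mathrm{law}(U+t)$. Thus $\alpha>0$, and $\beta=q^2/\alpha$ satisfies the second inequality of (1) for $t\in(0,1]$. Inequalities between measures survive weak limits, so letting $t\downarrow0$ gives $\beta\mu\le\nu$. This covers $t=0$. It also shows that $\beta\le\alpha$, that is, $\alpha\ge q$. ∎

### A.2 Proof of Theorem 4.3 (Optimality of Zero-Inflated Uniform Delay)

We state the main lemma for general $\alpha$, since the proof is no longer.

**Lemma A.1 (Covering Mass).** *Let $(B,U)$ be $\alpha$-admissible, and let $F$ be the distribution function of $X=B-1$. Then $X>0$ almost surely, and there is an $m>0$ such that*

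- *(i) $\alpha+m\le1$;*
- *(ii) $\mathbb E[U]\ge\alpha\,\mathbb E[B]+m/2$;*
- *(iii) $\beta F(x)\le\alpha F(x-1)+m\min\{x,1\}$ for all $x\ge0$.*

*Proof.* By (1),
$$\beta\,\mathrm{law}(X+t)\le\nu\qquad\text{for all }t\in[0,1].\tag{4}$$
Taking $t=0$ shows that $X\ge0$. Averaging over $t$ gives
$$\beta\Pr[X\in S]\le\int_0^1\Pr[U-t\in S]\,dt\le\mathrm{Leb}(S).$$
So $X$ has a bounded density $f$, and $B>1$ almost surely.

Let $u$ be the density of the absolutely continuous part of $\nu$. Define the non-decreasing function
$$h(y)=\beta\operatorname*{ess\,sup}_{[0,y]}f,\qquad 0<y\le1.$$
Then $\beta f\le h\le u$ almost everywhere on $(0,1]$. For the first inequality, almost every $y$ satisfies $\beta f(y)\le h(r)$ for all rational $r\in(y,1]$, and $h$ is continuous outside a countable set. For the second, (4) and Fubini's theorem show that almost every $y$ satisfies $\beta f(y-t)\le u(y)$ for almost every $t\in[0,1]$.

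Let $V$ be the measure on $(0,\infty)$ that has density $h$ on $(0,1]$ and equals $\nu-\alpha\mu\ge0$ on $(1,\infty)$. Let $m$ be its total mass. Then
$$\beta\,\mathrm{law}(X)\ \le\ \alpha\mu+V\ \le\ \nu.\tag{5}$$
Indeed, on $(0,1]$ this follows from $\beta f\le h\le u$, and on $(1,\infty)$ the middle term equals $\nu$. Since $h$ is non-decreasing,
$$V((0,x])\le m\min\{x,1\},\qquad\text{and so}\qquad\int y\,dV(y)\ge\int_0^1m(1-x)\,dx=\frac m2.$$

Comparing total masses in the right inequality of (5) gives (i), and comparing first moments gives (ii). Evaluating the left inequality on $(0,x]$ gives (iii). Finally, $m>0$, since otherwise (iii) would force $F\equiv0$. ∎

*Proof of the theorem.* Let $\alpha=\beta=q$. Summing (iii) at the points $x,x-1,\dots,x-\lfloor x\rfloor$ gives $qF(x)\le mx$. Hence
$$\mathbb E[B]=1+\int_0^\infty(1-F)\ \ge\ 1+\int_0^{q/m}\Big(1-\frac{mx}{q}\Big)dx=1+\frac q{2m}.$$
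By (i), the point $(q,m)$ lies in $T$. By (ii) and (2), the pair $Z(q,m)$ is no slower than $(B,U)$.

Up to an additive constant, the cost of $Z(q,m)$ is
$$\frac{wq+(1-w)q^2}{2m}+\frac{(1-w)\,m}{2}.$$
Its unique minimizer on $(0,1-q]$ is $m_w$, so $Z(q,m_w)$ has least cost. If some pair were a Pareto improvement on it, then so would be some $Z(q,m)$ with $m\ne m_w$. That $m$ would be a second minimizer, which is impossible. ∎

### A.3 Proof of Theorem 4.4 (Exact Range of Optimality)

**Part 1.** Given a private pair, take $\alpha$ from Proposition 4.2 and $m$ from Lemma A.1. By (iii), we have $F(x)\le mx/\beta$ on $[0,1]$.

If $m\ge\beta$, integrating $1-F$ over $[0,\beta/m]$ gives $\mathbb E[X]\ge\beta/(2m)$. Together with (ii), this shows that $Z(\alpha,m)$ is no slower.

If $m<\beta$, we compare instead with $Z(q,m')$, where $m'=m+\alpha-q$. The point $(q,m')$ lies in $T$ by (i). From (ii) and $\mathbb E[B]\ge1$ we get $\mathbb E[U]\ge q\,\mathbb E[B]+m'/2$. It therefore suffices to prove that $\mathbb E[X]\ge L/2$, where $L=q/m'$.

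Since $F(x)\le x$ on $[0,1]$, we already have $\mathbb E[X]\ge1/2$, so assume $L>1$. The AM–GM inequality gives $(\alpha+m)L=q(L+1)\le\frac12(\alpha+\beta)(L+1)$. Equivalently,
$$mL\le\beta-\tfrac12(\alpha-\beta)(L-1).\tag{6}$$
Put $G(x)=2L\int_0^xF$. We show that $G(x)\le x^2$ on $[0,L]$, by induction in unit steps. For $x\le1$, (iii) and (6) give $\beta G(x)\le mLx^2\le\beta x^2$. If the bound holds at some $x\in[0,L-1]$, then integrating (iii) and using (6) gives
$$\begin{aligned}
\beta G(x+1)&\le\alpha G(x)+mL(2x+1)\\
&\le\alpha x^2+\beta(2x+1)-(\alpha-\beta)(L-1)x\\
&\le\beta(x+1)^2.
\end{aligned}$$
Consequently $\mathbb E[X]\ge\int_0^L(1-F)=L-G(L)/(2L)\ge L/2$.

**Part 2.** By part 1, it suffices to minimize the cost $J(\alpha,m)$ of $Z(\alpha,m)$ over $T$. By (2), the function $J$ is convex. Every point of $T$ has the form $(q+d,\,m'-d)$ with $d\ge0$ and $0<m'\le1-q$. With partial derivatives taken at $(q,m_w)$, convexity gives
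$$J(q+d,m'-d)\ge J(q,m_w)+(m'-m_w)\,\partial_mJ+d\,(\partial_\alpha J-\partial_mJ).$$
The middle term is non-negative, because $m_w$ minimizes $J(q,\cdot)$. Differentiating (2) gives
$$\partial_\alpha J-\partial_mJ=\frac{(1-w)(m_w^2+q^2)-w(m_w-q)}{2m_w^2}.$$
If (3) holds, then $(q,m_w)$ is therefore a minimizer. If (3) fails, then $(q+d,m_w-d)\in T$ has smaller cost for small $d>0$.

**Part 3.** For each weight, $J$ has at most one minimizer on $T$. Indeed, it is strictly convex when the weight is positive. At weight zero it is strictly increasing in $\alpha$ and strictly convex in $m$. By part 1 and the argument that ends Appendix A.2, a minimizer for *any* weight is thus Pareto optimal. Write $m=m_w$ and consider three cases.

- If $m\le q$, then (3) holds, so $Z(q,m)$ is Pareto optimal.
- If $q<m\le(1+\sqrt2)q$, choose $v\in(0,1)$ with $v/(1-v)=(m^2-q^2)/q$. Then $m_v=m$, and (3) for the weight $v$ simplifies to $m^2-2qm-q^2\le0$. This holds, so $Z(q,m)$ is again Pareto optimal.
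- If $m>(1+\sqrt2)q$, consider $(qr,m/r)$ for $r$ slightly above $1$. This point lies in $T$ because $m>q$. By (2), $\mathbb E[B]$ does not depend on $r$, while the derivative of $\mathbb E[U]$ at $r=1$ is $-(m^2-2qm-q^2)/(2m)<0$. So $Z(q,m)$ is not Pareto optimal. ∎
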